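\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Strategy-Proof Computerized Adaptive Testing\\ with Unlimited Response Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computerized adaptive tests forbid or restrict response revision because test-takers could exploit it. They could fail items on purpose to obtain an easy test, or learn from later items which earlier answers were wrong. We call a design strategy-proof if sincere answering maximizes the probability of reaching every score, even for an examinee who knows the algorithm, the item parameters and her own ability. For the Rasch model we construct an explicit design with $n$ items in which any answer can be changed at any time, and changed answers earn a credit that approaches full credit as the test proceeds. The design (i) is strategy-proof for every $n$, (ii) matches the minimax mean squared error of adaptive tests without revision at the cost of a bounded number of extra items, and (iii) remains asymptotically efficient when careless errors are made at rate $o(n^{-1/6})$ and later corrected. For a general bank of dichotomous items, we determine exactly which asymptotic variances are compatible with strategy-proofness when corrected errors at rate $\rho$ must be forgiven. Full efficiency is possible whenever $\rho\to0$. When $\rho=1$, as in a paper-pencil test, no adaptive design is better than a single fixed test.
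\end{abstract}

\noindent\textbf{MSC:} Primary 62L05; secondary 62P15, 91B03.

\noindent\textbf{Keywords:} Computerized Adaptive Testing, Differential Privacy, Item Response Theory, Response Revision, Sequential Design, Stochastic Dominance, Strategy-Proofness.

\section{Introduction}

An educational test should measure ability accurately, and its score should not reward skill at manipulating the test. Computerized Adaptive Testing (CAT) serves the first purpose by choosing each item in the light of the earlier answers. The choice rests on a model for the probability $p(\theta,b)$ that an examinee of ability $\theta$ correctly answers an item with parameter $b$. In the Rasch model, $p(\theta,b)=H(\theta-b)$ with $H(x)=e^x/(1+e^x)$. Lord \cite{lord} proposed selecting items by stochastic approximation. Likelihood-based selection was shown to be asymptotically efficient by Ying and Wu \cite{yw} and Chang and Ying \cite{cy}; see \cite{leeli} for a recent multidimensional theory.

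The second purpose is the reason why CAT usually denies examinees the right to change their answers. Two attacks are well known. In that of Wainer \cite{wainer}, the examinee answers wrongly on purpose, receives easy items, and then corrects everything. Even a consistent estimator is then more variable, which benefits anyone whose ability is below the pass mark. In that of Kingsbury \cite{kingsbury}, she notices that an item is easier than its predecessor, infers that her last answer was wrong, and changes it; see also \cite{vispoel}. The proposed defences include review within blocks \cite{stocking} and item pockets \cite{han}. They have been assessed by simulation or experiment against particular attacks \cite{cui}.

The closest work to ours is that of Wang, Fellouris and Chang \cite{wfc15,wfc17}, who gave the first asymptotic theory of CAT with revision. They proved consistency and asymptotic normality for a design based on the nominal response model, in which corrected answers receive partial credit. Their examinee may decide freely when to revise, but every answer that she enters is assumed to be drawn from the calibrated model. Deliberately wrong answers are therefore outside these theorems. Dichotomous models, left open in \cite{wfc15}, were included in \cite{wfc19}, where deceptive strategies were studied by simulation. The question behind this line of work is whether revision, efficiency and immunity to manipulation can be had together. To our knowledge, it has been neither proved nor disproved that they can.

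Our first contribution is a positive answer for the Rasch model, in a strong form. We give an explicit design with no limit on revisions, in which the score of a sincere examinee stochastically dominates the score under \emph{every} other strategy, at every test length (Theorem \ref{thm:sp}). Its mean squared error is $4/n+4n^{-2}\log n+O(n^{-2})$, and it stays efficient when careless errors, made at rate $o(n^{-1/6})$, are later corrected (Theorem \ref{thm:eff}). No adaptive test, strategy-proof or not, improves on the first two terms in the minimax sense (Proposition \ref{prop:lower}). Thus, for a sincere examinee, the whole cost of making revision safe is a bounded number of items.

Our second contribution is the exact first-order trade-off between revision and efficiency for a general bank, which may consist of two- or three-parameter logistic items. Suppose that a fraction $\rho$ of the first answers may be careless, and that an examinee who corrects them must not be penalized. Each ability $t$ then determines an interval of higher abilities whose careless answers can look like sincere answers at $t$. We show that a strategy-proof design can attain a given information function if and only if, on each such interval, some non-adaptive test attains it (Theorem \ref{thm:char}). Hence any $o(n)$ corrections can be forgiven at no cost in efficiency. On the other hand, forgiving all corrections removes the entire advantage of adaptivity, even for examinees who never revise.

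Several ingredients come from other fields. Our notion of strategy-proofness is ordinal incentive compatibility \cite{dp}. We perturb the item selection by the Laplace mechanism of differential privacy \cite{dmns}, which has been used to protect holdout data from adaptive reuse \cite{holdout} and to obtain approximate truthfulness \cite{mt}. Independent noise is used to obtain stochastic dominance in \cite{pst}, and a rare lottery is used to turn approximate into exact truthfulness in \cite{nst}. Strategic agents in adaptive tests and experiments, without revision, are studied in \cite{ds,ep}. The new points here are a scoring rule under which a harder block of items is always stochastically better for the examinee, a comparison that removes the value of everything she learns from the item selection, and the characterization in Theorem \ref{thm:char}.

Section 2 introduces the model. Section 3 presents and analyzes the design for the Rasch model. Section 4 treats general item banks, Section 5 evaluates the resulting trade-off in examples, and Section 6 concludes.

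\section{A model for strategic test-takers}

\subsection{Modeling assumptions}

To discuss manipulation, we must say what the examinee knows. Let $\cA$ be a finite or countable set of possible answers. Item $i$ has a parameter $b_i$ and a \emph{key} $K_i\in\cA$. On reading it, the examinee forms a \emph{belief} $Q_i$, a probability mass function on $\cA$ with
\[
\Pro(K_i=k\mid Q_i,b_i)=Q_i(k),\qquad k\in\cA .
\]
Given $b_i$, the pair $(Q_i,K_i)$ is independent of the past and of all private random numbers, and its law depends only on $(\theta,b_i)$. The \emph{sincere answer} is a maximizer of $Q_i$, with ties broken by a fixed rule. Let $X_i$ indicate that it is right, and let $Q_i^*=\max_kQ_i(k)$. The item response function is
\begin{equation}\label{irf}
p(\theta,b)=\Pro_\theta(X_i=1\mid b_i=b)=\Exp_\theta[Q_i^*\mid b_i=b].
\end{equation}
The law of the beliefs is otherwise arbitrary, and our designs use only $p$. The examinee may know some answers, guess others blindly, or hesitate between two options. For items with $m$ options, \eqref{irf} forces $p\ge1/m$; for short-answer items there is no such constraint.

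We assume that $\cA$ contains an entry, the \emph{blank}, which is never the key and is recorded like any other wrong answer. This is needed only for the necessity part of Theorem \ref{thm:char}. As in \cite{cy,wfc15}, fresh items are available at every parameter value in the bank.

\subsection{Problem formulation}

The test displays $n$ items, each of which must be answered before the next appears. Any answer can be replaced at any time and any finite number of times. After item $n$, the examinee decides when to finish. The \emph{record} lists, for each entry, its item, whether it is right, and which earlier entries for that item it repeats.

A \emph{design} selects each item, and finally a score $T$, as functions of the current record and of private random numbers. A \emph{strategy} $\sigma$ chooses the examinee's actions using $\theta$, the description of the design, the parameters and beliefs of the items displayed so far, and her own random numbers. We write $\Pro_\theta^\sigma$ for the resulting law. We omit $\sigma$ for the \emph{sincere strategy}, which enters the sincere answers and never revises.

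Let $\Theta=[\theta_-,\theta_+]$ be the range of abilities, with $\theta_-<\theta_+$. A design is \emph{strategy-proof} if
\begin{equation}\label{sp}
\Pro_\theta^\sigma(T\ge c)\le\Pro_\theta(T\ge c)\qquad\text{for all }\theta\in\Theta,\ c\in\bR\text{ and }\sigma .
\end{equation}
Sincere answering then maximizes the chance of passing at every pass mark, and the expectation of every increasing function of the score.

A design could accept revisions and simply ignore them, so we must also describe the examinees whom revision is meant to help. A strategy is \emph{careless at rate $\rho$} if it has the following form. The examinee's random numbers mark each item independently with probability $\rho$. An unmarked item receives the sincere answer, which is never changed. On a marked item any behavior is allowed, provided that the last entry is the sincere answer. Let $\cC(\rho)$ be the class of these strategies. It contains the sincere strategy, and $\cC(1)$ contains Wainer's strategy. We look for strategy-proof designs in which $T$ estimates $\theta$ accurately throughout $\cC(\rho)$. Uniform convergence in distribution will always mean uniform convergence of the distribution functions.

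The following lemma says that non-adaptive parts of a test offer nothing to exploit.

\begin{lemma}\label{lem:fixed}
Consider a run of consecutive items whose parameters are determined before the run starts. For each of them take the first entry, or the last entry made before any later item is displayed. Under any strategy, and conditionally on the past, the vector of indicators that these entries are right is stochastically dominated by a vector of independent Bernoulli$(p(\theta,b_i))$ variables.
\end{lemma}

\begin{proof}
Condition also on the examinee's random numbers and on the beliefs in the run. The entries are then determined, and the keys are independent with laws $Q_i$. The indicators are therefore independent, with means at most $Q_i^*$. Now average over the beliefs, which are independent, and use \eqref{irf}.
\end{proof}

\section{Design of strategy-proof CAT with the Rasch model}

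\subsection{Item selection and ability estimation}

In this section $p(\theta,b)=H(\theta-b)$. Fix $B$ with $\Theta\subset(-B,B)$, and let $[t]_B$ be the point of $[-B,B]$ nearest to $t$. Divide the test into $L$ blocks of sizes $m_1,\dots,m_L\ge1$ with sum $n$, and put
\[
n_j=m_1+\dots+m_j,\qquad M_j=m_j+1,\qquad N_j=M_1+\dots+M_j=n_j+j .
\]
Choose $\varepsilon_1,\dots,\varepsilon_L>0$ and let $\varepsilon_0=1$. The design privately draws independent variables $U_1,\dots,U_L$ and $W_0,\dots,W_L$, where $U_j$ is uniform on $(0,1)$ and $W_j$ has density $(\varepsilon_j/2)e^{-\varepsilon_j|x|}$.

Start from $t_0=0$. Block $j$ has an integer \emph{level} $\ell_j$, and all its items have difficulty $\beta_j$, where
\begin{equation}\label{level}
\ell_j=\bigl\lfloor M_j[t_{j-1}]_B/4+U_j\bigr\rfloor,\qquad \beta_j=4\ell_j/M_j .
\end{equation}
Thus $\beta_j$ is an unbiased random rounding of $[t_{j-1}]_B$, and $|\beta_j|\le B+2$. The \emph{provisional answers} of block $j$ are those that stand when the examinee asks for the next block, or finishes if $j=L$. If $Z_j$ of them are right, the interim estimate is
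\begin{equation}\label{interim}
t_j=\frac4{N_j}\sum_{i=1}^j\Bigl(\ell_i+Z_i-\frac{m_i}2+W_i\Bigr).
\end{equation}

All items remain open to revision until the end. An item of block $j$ earns one point if its final answer is right and equals the provisional one. It earns
\[
w_j=e^{-2\varepsilon_j}
\]
points if its final answer is right and differs from the provisional one, and nothing if its final answer is wrong. If block $j$ earns $Y_j$ points in total, the score is
\begin{equation}\label{score}
T=\frac4{N_L}\Bigl[\sum_{j=1}^L\Bigl(\ell_j+Y_j-\frac{m_j}2\Bigr)+W_0\Bigr].
\end{equation}
Apart from the noise and the rounding, \eqref{interim} is a blockwise Robbins--Monro recursion, as in \cite{lord}. The level acts as a bonus for taking harder items.

\subsection{Strategy-proofness}

We first show that this bonus always compensates for the added difficulty. This is the reason for using $m_j+1$ rather than $m_j$ in \eqref{level}.

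\begin{lemma}\label{lem:mono}
For every $m\ge1$ and $\theta\in\bR$, the law of $\ell+\Bin\bigl(m,H(\theta-4\ell/(m+1))\bigr)$ is stochastically nondecreasing in the integer $\ell$.
\end{lemma}

\begin{proof}
Put $\Delta=4/(m+1)$ and $F_k(x)=\Pro(\Bin(m,H(x))\ge k)$. We must show that $F_{k+1}(x)\le F_k(x-\Delta)$. This is trivial unless $1\le k\le m-1$. For $1\le k\le m$, differentiation shows that $F_k$ is a distribution function in $x$, with density $f_k(x)$ proportional to $e^{kx}(1+e^x)^{-m-1}$. Since $H'\le1/4$,
\[
\frac d{dx}\log\frac{f_{k+1}(x)}{f_k(x-\Delta)}=1-(m+1)\bigl[H(x)-H(x-\Delta)\bigr]\ge0 .
\]
A nondecreasing likelihood ratio implies the required ordering of distribution functions.
\end{proof}

\begin{thm}\label{thm:sp}
For every $n$, all block sizes and all positive $\varepsilon_1,\dots,\varepsilon_L$, the design \eqref{level}--\eqref{score} is strategy-proof. In fact \eqref{sp} holds for every $\theta\in\bR$ and every law of the beliefs that satisfies \eqref{irf}.
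\end{thm}

\begin{proof}
Fix $\theta$, $\sigma$ and $c$. By conditioning on the examinee's random numbers, we may assume that $\sigma$ is deterministic. With $g(a)=\Pro(4(a+W_0)/N_L\ge c)$ we have
\begin{equation}\label{pass}
\Pro_\theta^\sigma(T\ge c)=\Exp_\theta^\sigma\, g\Bigl(\sum_{j=1}^L(\ell_j+Y_j-m_j/2)\Bigr).
\end{equation}
Here $g'(a)=\frac12e^{-|a-cN_L/4|}$, so $e^ag'(a)$ is positive and nondecreasing. Consequently, for $0<w\le1$,
\[
\frac{g(a+w)-g(a)}{g(a+1)-g(a)}\le\frac{1-e^{-w}}{1-e^{-1}}\le\sqrt w .
\]
The second inequality holds because $(1-e^{-w})/\sqrt w$ increases on $(0,1]$, where $w/(e^w-1)>1/2$. Hence
\begin{equation}\label{fee}
g(a+w_j)-g(a)\le e^{-\varepsilon_j}\bigl[g(a+1)-g(a)\bigr].
\end{equation}

\emph{Step 1: what the examinee can learn.}
Her \emph{view} is $\mathcal V=(\ell_1,\dots,\ell_L,Q_1,\dots,Q_n)$. It determines the provisional answer $y_i$ and the final answer $y_i'$ of every item. For a given sequence of levels and $z=(z_1,\dots,z_L)$, let $\Lambda(z)$ be the probability, over $(U,W)$ alone, that \eqref{level}--\eqref{interim} produce these levels when run with the counts $z$. The joint law of the levels, beliefs and keys is
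\[
\Lambda(z)\prod_{i=1}^n\mu_{\theta,b_i}(dQ_i)\,Q_i(k_i),
\]
where $\mu_{\theta,b}$ is the law of a belief and $z_j$ counts the items of block $j$ with $k_i=y_i$. Given $\mathcal V$, the mass function of the keys is therefore proportional to $\Lambda(z)\prod_iQ_i(k_i)$. The count $z_j$ enters the recursion only through $z_j+W_j$. By the form of the density of $W_j$, changing $z_j$ by one multiplies $\Lambda(z)$ by a factor between $e^{-\varepsilon_j}$ and $e^{\varepsilon_j}$.

\emph{Step 2: removing the value of this information.}
Let $\alpha_i=Q_i(y_i)\le Q_i^*$. Define a \emph{virtual response} $X_i^\circ\in\{0,1\}$ as follows. If $K_i=y_i$, then $X_i^\circ=1$. Otherwise $X_i^\circ=1$ with probability $(Q_i^*-\alpha_i)/(1-\alpha_i)$, as decided by a new independent uniform variable. We claim that replacing the points earned by the items with their virtual responses, one item at a time, never decreases \eqref{pass}.

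Take an item $i$ in block $j$. Condition on $\mathcal V$ and on the keys and auxiliary uniform variables of all other items. The argument of $g$ is then a constant $a$ plus the contribution of item $i$. If $y_i'=y_i$, this contribution is at most $X_i^\circ$, and the claim is clear.

Suppose that $y_i'\ne y_i$. Let $\Lambda_1$ and $\Lambda_0$ be the values of $\Lambda$ when $K_i=y_i$ and when $K_i\ne y_i$, and put $\Gamma=\alpha_i\Lambda_1+(1-\alpha_i)\Lambda_0$. The final answer is right with conditional probability $Q_i(y_i')\Lambda_0/\Gamma$. By \eqref{fee}, the conditional expectation of $g$ before the replacement is at most
\[
g(a)+\frac{e^{-\varepsilon_j}Q_i^*\Lambda_0}\Gamma\,\bigl[g(a+1)-g(a)\bigr].
\]
After the replacement it equals
\[
g(a)+\frac{\alpha_i\Lambda_1+(Q_i^*-\alpha_i)\Lambda_0}\Gamma\,\bigl[g(a+1)-g(a)\bigr].
\]
Since $\Lambda_1\ge e^{-\varepsilon_j}\Lambda_0$ by Step 1, the claim follows. Let $S_j^\circ$ be the sum of the virtual responses in block $j$, and let $A_j=\sum_{i\le j}(\ell_i+S_i^\circ-m_i/2)$, with $A_0=0$. We have shown that
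\begin{equation}\label{virtual}
\Pro_\theta^\sigma(T\ge c)\le\Exp_\theta^\sigma\,g(A_L).
\end{equation}
For the sincere strategy $X_i^\circ=X_i$, and equality holds.

\emph{Step 3: steering the test does not help.}
Now condition on $(U,W)$ instead of $\mathcal V$. Given the first $j-1$ blocks and the beliefs in block $j$, the provisional answers of block $j$ are determined and its keys are independent with laws $Q_i$. Its virtual responses are thus independent Bernoulli$(Q_i^*)$ variables. By \eqref{irf}, the law of $S_j^\circ$ given the first $j-1$ blocks is $\Bin(m_j,H(\theta-4\ell_j/M_j))$, whatever the strategy.

By \eqref{level}--\eqref{interim}, there are nondecreasing integer-valued functions $\lambda_j$, depending only on $(U,W)$, such that $\ell_j=\lambda_j\bigl(\sum_{i<j}(\ell_i+Z_i-m_i/2)\bigr)$. As $Z_i\le S_i^\circ$, we get $\ell_j\le\lambda_j(A_{j-1})$, with equality for the sincere strategy. Define $v_L=g$ and, for $j=L,\dots,1$,
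\[
h_j(a,\ell)=\Exp\,v_j\Bigl(a+\ell+\Bin\bigl(m_j,H(\theta-4\ell/M_j)\bigr)-\frac{m_j}2\Bigr),\qquad
v_{j-1}(a)=h_j(a,\lambda_j(a)),
\]
where the expectation is over the binomial variable only. By Lemma \ref{lem:mono} and backward induction, each $h_j$ is nondecreasing in both arguments and each $v_j$ is nondecreasing. The conditional mean of $v_j(A_j)$ given the first $j-1$ blocks is therefore
\[
h_j(A_{j-1},\ell_j)\le v_{j-1}(A_{j-1}).
\]
It follows that $\Exp_\theta^\sigma g(A_L)\le\Exp\,v_0(0)$, with equality for the sincere strategy. Since $v_0$ does not depend on $\sigma$, this and \eqref{virtual} prove \eqref{sp}.
\end{proof}

\subsection{Asymptotic analysis}

From now on in this section we take
\begin{equation}\label{tuning}
c_0j^3\le m_j\le C_0j^3,\qquad\varepsilon_j=j^{-4/3},\qquad1\le j\le L,
\end{equation}
with positive constants $c_0,C_0$ that do not depend on $n$. One such choice is $L=\lfloor n^{1/4}\rfloor$ and $n_j=j^4$ for $j<L$. Under \eqref{tuning} we have $n_j\asymp N_j\asymp j^4$, and a corrected answer to the $i$th item earns $1-O(i^{-1/3})$ points.

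We write $\|\cdot\|_k$ for the $L^k$ norm, $k\ge2$. Constants $C$, and those in $O(\cdot)$, may depend on $\Theta,B,c_0,C_0$ and $k$, but not on $n,j,\theta,\rho$ or $\sigma$.

Let $x_j=\beta_j-\theta$, let $S_j$ be the sum of the $X_i$ in block $j$, and put $\psi(x)=x-2\tanh(x/2)$. Note that $|\psi(x)|\le|x|^3/12$ and $\psi(x)=x^3/12+O(|x|^5)$. Define
\[
G_j=4\sum_{i\le j}\bigl(S_i-m_iH(-x_i)\bigr),\qquad r_j=x_j+m_j\psi(x_j),\qquad R_j=\sum_{i\le j}r_i .
\]
Under any strategy, $G_j$ is a sum of $n_j$ bounded martingale differences, with predictable variation
\begin{equation}\label{qv}
\langle G\rangle_j=4\sum_{i\le j}m_i\bigl(1-\tanh^2(x_i/2)\bigr).
\end{equation}
Using $4\ell_j=M_j\beta_j$ and $4H(-x)-2=-2\tanh(x/2)$, we obtain
\begin{align}
N_j(t_j-\theta)&=G_j+R_j+4\sum_{i=1}^jW_i+4\sum_{i=1}^j(Z_i-S_i),\label{dec1}\\
N_L(T-\theta)&=G_L+R_L+4W_0+4\sum_{j=1}^L(Y_j-S_j).\label{dec2}
\end{align}
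If $\sigma\in\cC(\rho)$ and $D_j\sim\Bin(m_j,\rho)$ is the number of marked items in block $j$, then
\begin{equation}\label{marks}
|Z_j-S_j|\le D_j,\qquad0\le S_j-Y_j\le2\varepsilon_jD_j .
\end{equation}

\begin{lemma}\label{lem:mom}
For $\theta\in\Theta$, $\sigma\in\cC(\rho)$ and every $k\ge2$,
\[
\|x_j\|_k+\|t_j-\theta\|_k\le C(\rho+j^{-2}),\qquad\|R_j\|_k\le C(1+j\rho+j^4\rho^3).
\]
\end{lemma}

\begin{proof}
Burkholder's inequality gives $\|G_j\|_k\le Cj^2$, $\|\sum_{i=1}^jW_i\|_k\le Cj^{11/6}$ and $\|\sum_{i\le j}D_i\|_k\le\rho n_j+Cj^2$. Also $|x_{j+1}|\le|t_j-\theta|+4/M_{j+1}$. Hence, by \eqref{dec1} and \eqref{marks},
\begin{equation}\label{rec}
\max\bigl\{\|t_j-\theta\|_k,\|x_{j+1}\|_k\bigr\}\le\|R_j\|_k/N_j+C(\rho+j^{-2}).
\end{equation}

We first obtain some polynomial rate. We have $|x_j|\le2B+2$, and $|\psi(x)/x|$ is bounded away from $1$ on this range. So there is $\kappa<1$ with $|r_j|\le\kappa M_j|x_j|$. Put
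\[
d_j=\frac\kappa{N_j}\sum_{i\le j}M_i\|x_i\|_k\ge\frac{\|R_j\|_k}{N_j},\qquad\delta_j=\frac{M_{j+1}}{N_{j+1}}\ge\frac{c_1}j,
\]
where $c_1\in(0,1]$ is a constant, and let $a=(1-\kappa)c_1/2$. By \eqref{rec},
\[
d_{j+1}\le\bigl(1-(1-\kappa)\delta_j\bigr)d_j+C\delta_j(\rho+j^{-a}).
\]
If $d_j\le C'(\rho+j^{-a})$ and $C'\ge2C/(1-\kappa)$, then
\[
d_{j+1}\le C'(\rho+j^{-a})(1-a/j)\le C'\bigl(\rho+(j+1)^{-a}\bigr).
\]
By induction and \eqref{rec},
\begin{equation}\label{rate}
\|x_j\|_k\le C(\rho+j^{-a})\qquad\text{for every }k\ge2 .
\end{equation}

Next suppose that \eqref{rate} holds with some exponent $a\in(0,2]$. Then
\begin{equation}\label{rj}
\|r_j\|_k\le\|x_j\|_k+m_j\|x_j\|_{3k}^3\le C\bigl(\rho+j^{-a}+j^3\rho^3+j^{3-3a}\bigr).
\end{equation}
This is at most $Cj^3(\rho+j^{-a'})$, where $a'=\min(3a,2)$. Summing and using \eqref{rec}, we see that \eqref{rate} holds with $a'$ in place of $a$. After finitely many repetitions it holds with $a=2$. The remaining bounds now follow from \eqref{rj} and \eqref{rec}.
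\end{proof}

\begin{thm}\label{thm:eff}
Assume \eqref{tuning}.
\begin{enumerate}
\item[(i)] For all $\theta\in\Theta$, $\rho\in[0,1]$ and $\sigma\in\cC(\rho)$,
\[
\bigl(\Exp_\theta^\sigma(T-\theta)^2\bigr)^{1/2}\le\frac2{\sqrt n}+C\bigl(n^{-1}+\rho n^{-1/3}+\rho^3\bigr).
\]
If $\rho_n=o(n^{-1/6})$, then $\sqrt n(T-\theta)\to\cN(0,4)$ uniformly in $\theta\in\Theta$ and $\sigma\in\cC(\rho_n)$.
\item[(ii)] For the sincere strategy, uniformly in $\theta\in\Theta$,
\[
\Exp_\theta(T-\theta)^2=\frac4n+\frac{4\log n}{n^2}+O(n^{-2})=\frac4{n-\log n+O(1)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) The $D_j$ are independent, so
\[
\Bigl\|\sum_j\varepsilon_jD_j\Bigr\|_2\le\rho\sum_j\varepsilon_jm_j+\Bigl(\rho\sum_j\varepsilon_j^2m_j\Bigr)^{1/2}\le C(1+\rho n^{2/3}).
\]
By \eqref{dec2}, \eqref{marks} and Lemma \ref{lem:mom},
\begin{equation}\label{approx}
\|N_L(T-\theta)-G_L\|_2\le C(1+\rho n^{2/3}+n\rho^3).
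\end{equation}
Since $\|G_L\|_2\le2\sqrt n$ and $N_L\ge n$, the first claim follows. For $\rho=\rho_n$ the right-hand side of \eqref{approx} is $o(\sqrt n)$. Moreover, \eqref{qv} and Lemma \ref{lem:mom} give $\Exp|\langle G\rangle_L-4n|\le\sum_jm_j\Exp x_j^2=o(n)$. The martingale central limit theorem \cite[Corollary 3.1]{hh} yields $G_L/\sqrt n\to\cN(0,4)$ along any sequence of abilities and of strategies in $\cC(\rho_n)$. As $N_L/n\to1$, the second claim follows.

(ii) Now $\rho=0$, so $\|x_j\|_k=O(j^{-2})$ and $\|R_j\|_k=O(1)$. Since $r_j$ is determined before block $j$ and $W_0$ is independent of everything else, \eqref{dec2} gives
\begin{equation}\label{square}
N_L^2\,\Exp(T-\theta)^2=\Exp G_L^2+2\sum_{j=1}^{L-1}\Exp[G_jx_{j+1}]+2\sum_{j=1}^{L-1}m_{j+1}\Exp[G_j\psi(x_{j+1})]+O(1).
\end{equation}

We need two moments of $G_j$. By \eqref{qv}, $\Exp G_j^2=4n_j+O(\log(j+1))$. Given the past, $G_j-G_{j-1}$ has mean zero, variance $4m_j(1+O(x_j^2))$, third moment $O(m_j)$ and fourth moment $O(m_j^2)$. Thus $\Exp G_j^4-\Exp G_{j-1}^4=96n_{j-1}m_j+O(j^6)$, and $\Exp G_j^4=48n_j^2+O(j^7)$.

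By \eqref{dec1},
\begin{equation}\label{xj}
x_{j+1}=\frac1{N_j}\Bigl(G_j+R_j+4\sum_{i=1}^jW_i\Bigr)+\zeta_j+\chi_j,
\end{equation}
where $\zeta_j=\beta_{j+1}-[t_j]_B$ and $\chi_j=[t_j]_B-t_j$. The rounding error $\zeta_j$ is $O(j^{-3})$ and has conditional mean zero. Since $\Theta$ is at a positive distance from $\pm B$, we have $|\chi_j|\le C|t_j-\theta|^2$, and so $\|\chi_j\|_k=O(j^{-4})$. Therefore $\|x_{j+1}-G_j/n_j\|_k=O(j^{-13/6})$. H\"older's inequality and the moments of $G_j$ now give
\begin{equation}\label{m1}
\Exp x_{j+1}^2=\frac4{n_j}+O(j^{-25/6}),\qquad\Exp[G_j\psi(x_{j+1})]=\frac4{n_j}+O(j^{-25/6}).
\end{equation}
Each $W_i$ is uncorrelated with $G_j$: it is independent of the first $i$ increments of $G$, and the later increments have mean zero given $W_i$. Also $\Exp[G_j\zeta_j]=0$ and $\Exp[G_jR_j]=O(j^2)$. So \eqref{xj} gives
\begin{equation}\label{m2}
\Exp[G_jx_{j+1}]=\frac{\Exp G_j^2}{N_j}+O(j^{-2})=4+O(j^{-2}).
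\end{equation}

Finally, $m_{j+1}/n_j=\log(n_{j+1}/n_j)+O(j^{-2})$, whence $\sum_{j<L}m_{j+1}/n_j=\log n+O(1)$. The errors in \eqref{m1}, multiplied by $m_{j+1}$, are summable. By \eqref{qv},
\[
\Exp G_L^2=4n-\sum_jm_j\Exp x_j^2+O(1)=4n-4\log n+O(1).
\]
By \eqref{m2} and \eqref{m1}, the other two terms of \eqref{square} are $8L+O(1)$ and $8\log n+O(1)$. The total is $4n+8L+4\log n+O(1)$. Since $N_L=n+L$ and $L\asymp n^{1/4}$, we have $4n+8L=4N_L^2/n+O(1)$. Division by $N_L^2$ completes the proof.
\end{proof}

The term $\log n$ is the price of not knowing $\theta$ when the items are selected, and is unrelated to revision. Logarithmic costs of this kind go back to Lai and Robbins \cite{lr}. We derive the benchmark that we need by the method of van Trees \cite{gl}.

\begin{proposition}\label{prop:lower}
There is a constant $C$, depending only on $\Theta$, such that every design with $n$ Rasch items, strategy-proof or not, satisfies
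\[
\sup_{\theta\in\Theta}\Exp_\theta(T-\theta)^2\ge\frac4{n-\log n+C}.
\]
Consequently there is an integer $k_0$ such that, for all large $n$, the design of Theorem \ref{thm:eff} with $n+k_0$ items has a maximal mean squared error for sincere examinees no larger than that of any design with $n$ items.
\end{proposition}

\begin{proof}
Give $\theta$ a smooth prior density $\pi$ on $\Theta$ that vanishes at the endpoints and has finite information $I_\pi=\int(\pi')^2/\pi$. We bound the Bayes risk, and may condition on the random numbers of the design. Put
\[
\Sigma_i=\frac{\pi'(\theta)}{\pi(\theta)}+\sum_{l\le i}\bigl(X_l-H(\theta-b_l)\bigr),\qquad\tau_i=\Exp\tanh^2\frac{b_i-\theta}2 .
\]
Then $\Exp\Sigma_i^2=I_\pi+\frac14\sum_{l\le i}(1-\tau_l)$. For a function $\phi(\theta,X_1,\dots,X_i)$ that is smooth in $\theta$, integration by parts gives $\Exp[\phi\Sigma_i]=-\Exp[\partial_\theta\phi]$. Hence $(\Exp\,\partial_\theta\phi)^2\le\Exp\phi^2\,\Exp\Sigma_i^2$.

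Apply this with index $i-1$ to $\phi=\tanh((b_i-\theta)/2)$. We get $(1-\tau_i)^2\le\tau_i(4I_\pi+i-1)$, and so $\tau_i\ge1/(i+1+4I_\pi)$. Thus $\Exp\Sigma_n^2\le(n-\log n+C)/4$. Applying the inequality with index $n$ to $\phi=T-\theta$ proves the bound. The last claim follows from Theorem \ref{thm:eff}(ii).
\end{proof}

\section{Strategy-proof CAT with a general item bank}

\subsection{Problem formulation}

Let the item parameters now range over a compact metric space $\bB$, possibly finite. We assume that $0<p<1$, that $p$ and its first two derivatives in $\theta$ are continuous on $\bR\times\bB$, and that $p':=\partial_\theta p>0$. For an item $b$ and a probability measure $\xi$ on $\bB$, put
\[
a(\theta,b)=\frac{p'(\theta,b)}{p(\theta,b)(1-p(\theta,b))},\qquad J(\theta,b)=a(\theta,b)p'(\theta,b),\qquad J(\theta,\xi)=\int J(\theta,b)\,\xi(db).
\]
Thus $J(\theta,\xi)$ is the Fisher information per item of a non-adaptive test with composition $\xi$. The benchmark for an efficient CAT is $J^*(\theta)=\max_bJ(\theta,b)$.

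For $\rho\in[0,1]$ and $t\in\Theta$, define
\begin{equation}\label{window}
u(t)=\max\bigl\{\theta\in\Theta:\ (1-\rho)\,p(\theta,b)\le p(t,b)\text{ for all }b\in\bB\bigr\}.
\end{equation}
The function $u$ is nondecreasing and $u(t)\ge t$. We call $[t,u(t)]$ the \emph{window} of $t$. It consists of the abilities that can imitate $t$ by entering blanks at rate at most $\rho$.

\subsection{A monotone ability estimator}

We need an estimator that increases with every response and whose variance can be prescribed.

\begin{lemma}\label{lem:est}
Let $\xi$ have finite support and let $\tilde I:\Theta\to(0,\infty)$ be continuous. Take $n-o(n)$ fixed items from the support of $\xi$, with empirical distribution tending to $\xi$. There is a randomized estimator $Y$, nondecreasing in each $X_i$, such that, uniformly in $\theta\in\Theta$,
\[
\sqrt{n\min\{\tilde I(\theta),J(\theta,\xi)\}}\;(Y-\theta)\to\cN(0,1).
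\]
\end{lemma}

\begin{proof}
Extend $\tilde I$ by constants to $\Theta^+=[\theta_--1,\theta_++1]$, and let $s(c)$ be the square root of the positive part of $J(c,\xi)^2/\tilde I(c)-J(c,\xi)$. With an independent standard normal variable $Z$, put
\[
V(c)=\sum_ia(c,b_i)\bigl(X_i-p(c,b_i)\bigr)+\sqrt n\,s(c)Z,\qquad Y=\sup\{c\in\Theta^+:V(c)\ge0\},
\]
where $Y=\theta_--1$ if the set is empty. Since $a>0$, $Y$ is nondecreasing in each $X_i$.

Consider any sequence of true abilities $\theta_n\to\theta$ in $\Theta$. There are finitely many item types, so $V(c)/n$ converges in probability, uniformly on $\Theta^+$, to $\int a(c,b)\bigl(p(\theta,b)-p(c,b)\bigr)\xi(db)$. This limit is continuous and has the sign of $\theta-c$. Hence $Y\to\theta$ in probability, and $V(Y)=0$ with probability tending to one. By the mean value theorem, this equation reads
\[
\bigl(J(\theta,\xi)+o_p(1)\bigr)\sqrt n\,(Y-\theta_n)=\frac1{\sqrt n}\sum_ia(\theta,b_i)\bigl(X_i-p(\theta_n,b_i)\bigr)+s(\theta)Z+o_p(1).
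\]
The right-hand side tends to $\cN(0,J(\theta,\xi)+s^2(\theta))$. It remains to note that $(J+s^2)/J^2=1/\min\{\tilde I,J\}$.
\end{proof}

\subsection{Asymptotic analysis}

In the next theorem, (ii) is a strong form of our requirements and (iii) is a weak one. In particular, (iii) asks for no specific accuracy for careless examinees. It only rules out penalizing them by an unbounded number of standard errors.

\begin{thm}\label{thm:char}
Let $\rho\in[0,1]$ and let $I:\Theta\to(0,\infty)$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $t\in\Theta$ there is a probability measure $\xi$ on $\bB$ such that
\[
J(\theta,\xi)\ge I(\theta)\qquad\text{for all }\theta\in[t,u(t)].
\]
\item[(ii)] For every sequence $\rho_n\to\rho$ in $[0,1]$ there are strategy-proof designs with $n$ items such that $\sqrt{nI(\theta)}\,(T_n-\theta)\to\cN(0,1)$ uniformly in $\theta\in\Theta$ and $\sigma\in\cC(\rho_n)$.
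\item[(iii)] There are designs with $n$ items such that
\begin{enumerate}
\item[(a)] $\sup_{\theta,\sigma,c}\bigl[\Pro_\theta^\sigma(T_n\ge c)-\Pro_\theta(T_n\ge c)\bigr]\to0$;
\item[(b)] for the sincere strategy, $\sqrt{nI(\theta)}\,(T_n-\theta)\to\cN(0,1)$ uniformly in $\theta\in\Theta$;
\item[(c)] $\sqrt n\,(\theta-T_n)^+$ is bounded in probability for every $\theta\in\Theta$ and every sequence of strategies in $\cC(\rho)$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Taking $\rho_n=\rho$ shows that (ii) implies (iii).

\medskip\noindent\emph{(iii) implies (i).}
Fix $t\in\Theta$, and let $\xi_n$ be the empirical distribution of the administered items. We claim that, for every $\theta\in[t,u(t)]$ with $\theta>\theta_-$ and every $\eta>0$,
\begin{equation}\label{claim}
\Pro_t\bigl(J(\theta,\xi_n)\le I(\theta)-\eta\bigr)\to0 .
\end{equation}

Consider the following strategy $\sigma$. On an item with parameter $b$, enter a blank with probability $1-p(t,b)/p(\theta,b)$, independently of the belief, and otherwise enter the sincere answer. After the last item, replace all blanks with sincere answers. By \eqref{window}, $\sigma\in\cC(\rho)$. Under $\Pro_\theta^\sigma$, each first entry is right with conditional probability $p(t,b_i)$. So $\xi_n$ has the same law under $\Pro_\theta^\sigma$ as under $\Pro_t$.

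Suppose that the probability in \eqref{claim} is at least $3\alpha>0$ along a subsequence. Put $\Delta_n=n^{-1/2}\sum_ia(\theta,b_i)(X_i-p(\theta,b_i))$. Its second moment under $\Pro_\theta^\sigma$ is at most $J^*(\theta)$. By (c), there is a constant $K$ such that the event
\[
E_n=\bigl\{J(\theta,\xi_n)\le I(\theta)-\eta,\ \ |\Delta_n|\le K,\ \ T_n\ge\theta-K/\sqrt n\bigr\}
\]
has $\Pro_\theta^\sigma(E_n)\ge\alpha$ along the subsequence.

Fix $h>K$. Let an examinee of ability $\theta_n=\theta-h/\sqrt n$, which is in $\Theta$ for large $n$, use $\sigma$ with the \emph{same} blank probabilities. The items and the score are functions of the random numbers of the design, the blank indicators and $X_1,\dots,X_n$. The likelihood ratio of these variables under $\theta_n$ and $\theta$ involves only the Bernoulli likelihoods of the $X_i$. The second derivative of each Bernoulli log-likelihood is bounded and uniformly continuous on $\Theta\times\bB$, and at $\theta$ it has conditional mean $-J(\theta,b_i)$. By Taylor's formula and the law of large numbers for bounded martingale differences, the log-likelihood ratio is
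\[
-h\Delta_n-\tfrac12h^2J(\theta,\xi_n)+o_p(1)\qquad\text{under }\Pro_\theta^\sigma .
\]
Integrating the likelihood ratio over $E_n$, we find
\[
\limsup_n\Pro_{\theta_n}^\sigma\bigl(T_n\ge\theta-K/\sqrt n\bigr)\ge\alpha\exp\bigl\{-hK-\tfrac12h^2(I(\theta)-\eta)\bigr\}.
\]
By (a), (b) and the Gaussian tail bound, the left-hand side is at most $\exp\{-\frac12(h-K)^2I(\theta)\}$. For large $h$ the two bounds are incompatible. This proves \eqref{claim}.

The measure $\Pro_t$ in \eqref{claim} does not depend on $\theta$. Hence, for any $\eta>0$ and any finite set of points $\theta>\theta_-$ in the window, some $\xi$ satisfies $J(\theta,\xi)\ge I(\theta)-\eta$ at all of them. The probability measures on $\bB$ form a weakly compact set, on which $J(\theta,\cdot)$ is continuous. So one $\xi$ satisfies $J(\theta,\xi)\ge I(\theta)$ for all $\theta>\theta_-$ in the window. By continuity, this gives (i) unless the window is the single point $\theta_-$. In that case we need only $I(\theta_-)\le J^*(\theta_-)$. This also follows by continuity, because we have just shown that $I(t)\le J^*(t)$ for all $t>\theta_-$.

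\medskip\noindent\emph{(i) implies (ii).}
It suffices to prove (ii) with $\tilde I=(1-\eta)I$ in place of $I$, for each fixed $\eta\in(0,1)$. The result for $I$ then follows by letting $\eta$ tend to zero slowly enough with $n$.

\emph{Step 1: a finite family of fixed tests.}
By (i) and uniform continuity, there is $\delta\in(0,1/2)$ with the following property. For every $t$, some finitely supported $\xi$ has $J(\theta,\xi)\ge\tilde I(\theta)$ at all $\theta\in\Theta$ within $3\delta$ of $[t,u(t)]$. Take a grid $\theta_-=t_1<\dots<t_R=\theta_+$ of mesh at most $\delta$, and let $\xi^1,\dots,\xi^R$ be corresponding measures. Let $\Pi_r$ be the projection onto $[t_r-2\delta,u(t_r)+2\delta]$. Both endpoints are nondecreasing in $r$, and hence so is $\Pi_r(y)$ for each $y$.

There are also $\gamma>0$ and a nonempty finite set $\bB_0\subset\bB$ such that, for $\theta,t\in\Theta$,
\begin{equation}\label{net}
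(1-\rho)p(\theta,b)\le p(t,b)+\gamma\ \text{ for all }b\in\bB_0\quad\Longrightarrow\quad\theta\le u(t)+\delta .
\end{equation}
For $\rho=1$ this is trivial. For $\rho<1$, let $2\gamma=(1-\rho)\delta\min_{\Theta\times\bB}p'$. Choose $\bB_0$ so that every function $p(\cdot,b)$ is within $\gamma/2$, uniformly on $\Theta$, of one with $b\in\bB_0$. If $\theta>u(t)+\delta$, then $u(t)<\theta_+$, so $(1-\rho)p(u(t),b)=p(t,b)$ for some $b\in\bB$. For this $b$ we have $(1-\rho)p(\theta,b)>p(t,b)+2\gamma$, and the premise of \eqref{net} fails.

\emph{Step 2: the design.}
Let $k_n\to\infty$ with $k_n=o(n)$. The first stage consists of $k_n$ items of each type $b\in\bB_0$. Let $\hat q(b)$ be the proportion of right \emph{first} entries among those of type $b$. The \emph{route} $\hat r$ is the smallest $r$ such that $\hat q(b)\le p(t_r,b)+\gamma/2$ for all $b\in\bB_0$, or $R$ if there is none. It is nondecreasing in every $\hat q(b)$.

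On route $r$, the remaining items form a fixed test with composition tending to $\xi^r$. Let $Y_r$ be the estimator of Lemma \ref{lem:est}, computed from the \emph{final} entries of this second stage. Define
\[
g_r(\theta,c)=\Pro_\theta\bigl(\Pi_r(Y_r)\ge c\bigr),\qquad
g_r^0(\theta,c)=\Pro\Bigl(\Pi_r\bigl(\theta+Z/\sqrt{n\tilde I(\theta)}\bigr)\ge c\Bigr),
\]
where the first probability refers to sincere answers on route $r$ and $Z$ is standard normal. Then
\begin{equation}\label{en}
e_n:=\max_r\sup_{\theta\in\Theta,\,c\in\bR}|g_r(\theta,c)-g_r^0(\theta,c)|\to0 .
\end{equation}
Indeed, for $\theta$ within $3\delta$ of $[t_r,u(t_r)]$ this follows from Lemma \ref{lem:est} and the choice of $\xi^r$. For all other $\theta$, both projections equal the same endpoint with probability tending to one uniformly.

Put $\lambda_n=2Re_n$. With probability $1-\lambda_n$, report $T_n=\Pi_{\hat r}(Y_{\hat r})$. Otherwise hold a lottery that reports $\theta_++1$ with probability $\hat r/R$ and $\theta_--1$ with the remaining probability. For the finitely many $n$ for which $\lambda_n>1$ or the first stage does not fit, report a constant.

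\emph{Step 3: strategy-proofness.}
Only $c\in(\theta_--1,\theta_++1]$ needs attention. By Lemma \ref{lem:fixed} and the monotonicity of $Y_r$, under any strategy the probability of $\{T_n\ge c\}$ given the first stage is at most $f(\hat r)$, where
\[
f(r)=(1-\lambda_n)g_r(\theta,c)+\lambda_nr/R .
\]
Equality holds for the sincere strategy. Since $g_r^0$ is nondecreasing in $r$, \eqref{en} gives
\[
f(r+1)-f(r)\ge-2e_n+\lambda_n/R=0 .
\]
By Lemma \ref{lem:fixed} again, the sincere strategy makes $\hat r$ stochastically largest. This proves \eqref{sp}.

\emph{Step 4: the limit law.}
Let $\sigma\in\cC(\rho_n)$. Counting only unmarked items, we see that $k_n\hat q(b)$ is at least a $\Bin(k_n,(1-\rho_n)p(\theta,b))$ variable. By Lemma \ref{lem:fixed}, it is stochastically at most $\Bin(k_n,p(\theta,b))$. So, with probability tending to one uniformly in $\theta$ and $\sigma$,
\begin{equation}\label{good}
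(1-\rho)p(\theta,b)-\gamma/2\le\hat q(b)\le p(\theta,b)+\gamma/2\qquad\text{for all }b\in\bB_0 .
\end{equation}
On this event, the smallest grid point that is at least $\theta$ meets the condition defining $\hat r$. Hence $t_{\hat r}\le\theta+\delta$, and the premise of \eqref{net} holds with $t=t_{\hat r}$. Therefore $\theta\in[t_{\hat r}-\delta,u(t_{\hat r})+\delta]$, so that $\theta$ lies in the range of $\Pi_{\hat r}$ at distance at least $\delta$ from its endpoints. The final entries of the second stage are sincere. By \eqref{en} and $\lambda_n\to0$, the conditional distribution function of $T_n$ given the first stage is uniformly within $o(1)$ of that of $\cN(\theta,1/(n\tilde I(\theta)))$. This completes the proof.
\end{proof}

\section{Examples}

Call $I$ \emph{attainable at rate $\rho$} if the conditions of Theorem \ref{thm:char} hold.

\medskip\noindent\emph{A vanishing proportion of corrections.}
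For $\rho=0$ every window is a point, so $J^*$ is attainable. Thus, in every bank and for every sequence $\rho_n\to0$, there are exactly strategy-proof designs that are fully efficient throughout $\cC(\rho_n)$. The same holds if the marks are replaced by any $s_n=o(n)$ items of the examinee's choice, for a given sequence $s_n$. Indeed, \eqref{good} remains true if we take $k_n$ with $s_n=o(k_n)$. This is the order of the number of revisions under which efficiency was proved in \cite{wfc15} for examinees who follow the model.

\medskip\noindent\emph{Paper-pencil revision.}
For $\rho=1$ the window of $\theta_-$ is all of $\Theta$. So $I$ is attainable if and only if $I\le J(\cdot,\xi)$ on $\Theta$ for a single $\xi$, that is, if and only if one non-adaptive test is at least as accurate at every ability. The loss is caused by incentives alone. Without (a), one could use $o(n)$ items to select a nearly optimal item type and score the final answers to the remaining items by maximum likelihood. This would satisfy (b) with $I=J^*$, as well as (c).

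\medskip\noindent\emph{Intermediate rates in the Rasch model.}
Let $\bB=[-B,B]\supset\Theta$, so that $J^*=1/4$. If $\rho>0$, the largest window has a length $w>0$. Since $J(\theta,\xi)=1/4$ only when $\xi$ is the point mass at $\theta$, full efficiency is not attainable. The condition $\rho_n\to0$ above is therefore sharp.

If $D:=\cosh(w/2)\le2$, the largest attainable constant $I$ is $1/(4\cosh^2(w/4))$. This value is attained in (i) by placing all items at the midpoint of each window. Conversely, consider an item at distance $y$ from the midpoint of a window of length $w$. The average of its information at the two endpoints is
\[
\frac{1+D\cosh y}{2(D+\cosh y)^2}.
\]
The derivative with respect to $\cosh y$ has the sign of $D^2-2-D\cosh y\le0$, so the maximum is at $y=0$.

For $\Theta=[-3,3]$ and $\rho\le0.9$, we have $w\to-\log(1-\rho)$ as $B\to\infty$. The best efficiency that can be guaranteed throughout $\Theta$ then tends to
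\[
\frac{4\sqrt{1-\rho}}{(1+\sqrt{1-\rho})^2},
\]
which equals $0.999$, $0.971$ and $0.730$ for $\rho=0.1$, $0.5$ and $0.9$. For $\rho=1$, averaging $J(\theta,\xi)$ over $\Theta$ shows that it is at most $\frac23\tanh\frac32<0.61$.

\section{Conclusions}

Response revision is compatible with both efficiency and immunity to manipulation. In the Rasch model, a bonus for harder blocks, a small perturbation of the item selection and a vanishing discount on changed answers make sincere answering optimal at every test length. Sincere examinees pay for this with a bounded number of items. Nothing has to be calibrated beyond the item response function.

There is also a precise limit. A strategy-proof test cannot measure an examinee more accurately than it could along a path that she can reach by errors that will be forgiven. Theorem \ref{thm:char} shows that, to first order, this is the only obstruction. It costs little at moderate error rates, and it cancels the benefit of adaptivity when all errors are forgiven.

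The accuracy results are asymptotic. We have not optimized their constants or studied short tests, where the discount under \eqref{tuning} is substantial. Theorem \ref{thm:sp} holds for all block sizes and noise levels, so these can be tuned numerically without affecting strategy-proofness. The designs of Section 4 establish what is possible and are not intended for operational use. Our model also excludes finite pools and items whose text gives away the answers to other items. Finally, it remains open whether the cost is bounded for three-parameter logistic items, and what the trade-off is when different wrong answers are scored differently, as in the nominal response model.

\end{document}
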